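\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fR}{\mathfrak R}

\title{\bf Second-Order Error Bounds and the Monte Carlo Rate\\
for Optimal Transport Particle Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the accuracy of the optimal transport particle filter (OTPF) of Al-Jarrah, Hosseini and Taghvaei. The known time-uniform error bounds scale with the square root of the optimization gap, because they pass through the $L^2$ error of the transport map. We show that the filter is more accurate than its map. For mixing models with a smooth transition kernel, and for suitable convex classes of potentials, the error on smooth test functions and the error of the forecast density are \emph{linear} in the gap. This extends to the interacting system of $N$ particles without resampling, where the statistical error is $O(N^{-1/2})$ whenever the class has a finite entropy integral. For smooth models and polynomial potentials of growing degree, we obtain the time-uniform rate $N^{-1/2}$ in the bounded-Lipschitz metric, with no bias term and no logarithm. A central limit theorem shows that this rate is exact and that the asymptotic variance is below that of the sequential importance resampling (SIR) filter. With only one simulated observation per particle, the rate is $N^{-s/(2s+m)}$ for sufficiently large smoothness $s$, where $m$ is the dimension of the observation.
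\end{abstract}

\section{Introduction}

Transport maps offer a way to carry out Bayes' rule by moving particles instead of weighting them. This idea underlies the feedback particle filter~\cite{yang}, the ensemble transform particle filter~\cite{reich}, and filters built from triangular maps~\cite{spantini}.

The present paper concerns the optimal transport particle filter (OTPF) of Al-Jarrah, Hosseini and Taghvaei~\cite{otpf}, which is based on the variational form of Bayes' rule in~\cite{bayes}. Given a prior $\eta$, the filter minimizes
\begin{equation}\label{eq:J}
J(f,\eta):=\E[f(\bar X;Y)+f^*(X;Y)]
\end{equation}
over a class $\cF$ of functions that are convex in their first argument, and then moves the particles by $\nabla_xf$. Here $X$ and $\bar X$ are independent with law $\eta$, $Y$ is an observation of $X$, and $f^*$ is the convex conjugate in the first argument. The main results of~\cite[Props.~2 and~3]{otpf} bound the filtering error, uniformly in time, by
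\begin{equation}\label{eq:old}
\frac C\lambda\sqrt{2\beta\epsilon_\cF}
\qquad\text{and}\qquad
\frac C\lambda\Big(\sqrt{2\beta\epsilon_{\cF,N}}+\frac1{\sqrt N}\Big),
\end{equation}
for the mean-field filter and for a particle system with resampling, respectively. The constants $C,\lambda$ quantify filter stability, $\beta$ is the Lipschitz constant of the maps, and $\epsilon_\cF$ is the optimization gap of the class. The gap $\epsilon_{\cF,N}$ also contains a generalization error of order $N^{-1/2}$, which leads to the rate $N^{-1/4}$.

The method was developed further in~\cite{brenier}. The closest work to ours is~\cite{triangular}, which analyzes an idealized filter with independent samples at every step. It obtains the rate $N^{-1/4}$ in general and rates as fast as $(\log N/N)^{1/2}$ under stronger hypotheses, in both cases up to an approximation bias. For interacting particles, \cite{jorgensen} proves convergence of transport ensemble filters at the Monte Carlo rate. That result is for a finite horizon, and the limit is the mean-field algorithm, which in general differs from the posterior.

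The analyses in~\cite{otpf,triangular} bound the error of the filter by the $L^2$ error of the map. This route has two limits. The map error is of the order of the square root of the gap. Moreover, a $C^s$ Brenier map in dimension $n\ge3$ cannot be estimated in $L^2$ at a minimax rate better than $N^{-s/(2s-2+n)}$~\cite{hutter}. Our objective is to pass both limits, by using the optimality condition of the variational problem in addition to its value. We prove the following for mixing models with a smooth transition kernel.
\begin{enumerate}
\item The factor $\sqrt{2\beta\epsilon_\cF}$ in~\eqref{eq:old} is replaced by its square, for smooth test functions and for the forecast density, when the conjugate potentials form a convex class that leaves room for smooth perturbations (Proposition~\ref{prop:mf}).
\item The same improvement holds for the interacting particle system, whose analysis was left open in~\cite{otpf}. The statistical error is of order $N^{-1/2}$ for all such classes with a finite entropy integral, including nonparametric ones (Proposition~\ref{prop:ips}).
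\item For smooth models and an explicit class, the \emph{total} error of the interacting system in the metric of~\cite{otpf} is $O(N^{-1/2})$, uniformly in time. With a single simulated observation per particle, the rate is that of a regression on the observation alone (Proposition~\ref{prop:rate}). In the first case we also identify the limit law of the error (Proposition~\ref{prop:clt}).
\end{enumerate}

Several of the tools come from elsewhere. Errors are propagated in time as in the classical theory of particle filters~\cite{dmg,cappe}. Our use of an interior comparison point adapts an idea of Nickl~\cite{nickl} for nonparametric maximum likelihood, and is related to moment matching in adversarial training~\cite{liu}. The proof of Proposition~\ref{prop:rate} uses the Riesz representer method of sieve estimation~\cite{shen}. Linearization of the Monge--Amp\`ere equation was used in~\cite{manole} to obtain limit theorems for transport maps.

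Section~\ref{sec:problem} sets up the model and the stability estimate, and Section~\ref{sec:otpf} describes the algorithms. The results are stated and proved in Section~\ref{sec:error}. Section~\ref{sec:examples} gives models and classes that satisfy the hypotheses.

\section{Problem Formulation}\label{sec:problem}

\subsection{Filtering problem}
Let $\Omega\subset\R^n$ be compact and convex with nonempty interior, and let $\rho$ be the uniform distribution on $\Omega$. The state $X_t\in\Omega$ and the observation $Y_t\in\cY\subset\R^m$ follow
\[
X_t\sim a(\cdot|X_{t-1}),\qquad X_0\sim\pi_0,\qquad Y_t\sim h(\cdot|X_t),
\]
where $a(\cdot|x)$ is a density with respect to $\rho$ and $h(\cdot|x)$ is a positive Lebesgue density on $\cY$. The goal is to approximate the posterior $\pi_t:=\mathbb P(X_t\in\cdot\,|\,Y_1,\dots,Y_t)$. We write $\mu g=\int g\,d\mu$ and identify a measure with its density when it has one.

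\subsection{Recursive update for the filter}
Define
\[
\cA\mu:=\int a(\cdot|x)\,\mu(dx),\qquad
\cH\eta:=\int h(\cdot|x)\,\eta(dx),\qquad
\cB_y\eta:=\frac{h(y|\cdot)\,\eta}{\cH\eta(y)} .
\]
Then $\pi_t=\cT_t\pi_{t-1}$ with $\cT_t:=\cB_{Y_t}\cA$. We put $\cT_{t,j}:=\cT_t\circ\dots\circ\cT_{j+1}$ and call $\cA\pi_t$ the forecast density.

\subsection{Filter stability}
Let $\cG$ be the set of $1$-Lipschitz functions on $\Omega$ that are bounded by one. The metric of~\cite{otpf} on random probability measures is
\[
d(\mu,\nu):=\sup_{g\in\cG}\big(\E|\mu g-\nu g|^2\big)^{1/2}.
\]
Expectations are over the observations of the true system and over the simulation noise of the algorithm, which is independent of the system.

We also fix a set of smooth test functions. This is any closed, convex and symmetric set $\cU\subset\cG$ such that $u(z)+|z|^2/2$ is convex for all $u\in\cU$. A small ball of $C^r(\Omega)$, with $r>2$ not an integer, is an example. We write $\|\xi\|_\cU:=\sup_{u\in\cU}|\xi u|$, and $\|\xi\|_1$ for the total mass of $|\xi|$.

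\begin{assumption}\label{as:mix}
There are constants $\kappa>1$ and $L>0$ such that $\kappa^{-1}\le a\le\kappa$ and $a(x'|\cdot)\in L\,\cU$ for all $x'\in\Omega$. We set $\lambda:=\kappa^{-2}$.
\end{assumption}

The first condition is the usual two-sided form of the minorization that~\cite[Remark~1]{otpf} proposes for verifying stability. The next lemma is a variant of the classical estimate~\cite{dmg,cappe}. It records that a past error $\xi$ affects the present only through $\cA\xi$.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{as:mix}, let $\mu_0,\mu_1,\dots$ be probability measures on $\Omega$, with local errors $\xi_0:=\mu_0-\pi_0$ and $\xi_j:=\mu_j-\cT_j\mu_{j-1}$. Then
\begin{equation}\label{eq:stab}
\|\mu_t-\pi_t-\xi_t\|_1
\le2\kappa\sum_{j=0}^{t-1}(1-\lambda)^{t-j-1}\int|\cA\xi_j|\,d\gamma_{j,t}
\le2\kappa L\sum_{j=0}^{t-1}(1-\lambda)^{t-j-1}\|\xi_j\|_\cU ,
\end{equation}
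where the $\gamma_{j,t}$ are probability measures. If $\kappa^{-1}\le h\le\kappa$, then $\gamma_{j,t}\le\kappa^4\rho$.
\end{lemma}

\begin{proof}
Set $g_t=1$ and, backward in time, $G_j=h(Y_j|\cdot)g_j$ and $g_{j-1}(x)=\int a(x'|x)G_j(x')\rho(dx')$. Let $\gamma_{j-1,t}=G_j\rho/\rho(G_j)$. The Markov kernel
\[
M_j(x,dx')=a(x'|x)G_j(x')\rho(dx')/g_{j-1}(x)
\]
dominates $\lambda\gamma_{j-1,t}$. It therefore contracts the $\|\cdot\|_1$ distance of probability measures by $1-\lambda$. The measure $\cT_{t,j}\mu$ is obtained by normalizing $G_{j+1}\cA\mu$ and applying $M_{j+2},\dots,M_t$. For two measures $\mu,\nu$, the normalized measures are at distance at most
\[
\frac{2\rho(G_{j+1}|\cA\mu-\cA\nu|)}{\rho(G_{j+1}\cA\mu)}\le2\kappa\int|\cA\mu-\cA\nu|\,d\gamma_{j,t}.
\]
Apply this to each term of the telescoping sum $\mu_t-\pi_t-\xi_t=\sum_{j<t}[\cT_{t,j}\mu_j-\cT_{t,j}(\mu_j-\xi_j)]$. The second inequality follows from $|\cA\xi|\le L\|\xi\|_\cU$. The last claim follows from $\sup g_j\le\kappa^2\inf g_j$.
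\end{proof}

\section{Optimal Transport Particle Filters}\label{sec:otpf}

As in the numerical section of~\cite{otpf}, we parameterize the potential on the posterior side, $\psi=f^*$. For $\psi\in C(\Omega)$, let $\psi^*(x):=\max_{z\in\Omega}\{x\cdot z-\psi(z)\}$. If $\psi$ is $\beta^{-1}$-strongly convex, the maximizer $T_\psi(x)=\nabla\psi^*(x)\in\Omega$ is unique and $\beta$-Lipschitz in $x$, and
\begin{equation}\label{eq:fenchel}
\psi^*(x)+\psi(z)-x\cdot z\ge\frac1{2\beta}|z-T_\psi(x)|^2,\qquad z\in\Omega .
\end{equation}
Define $I(\psi;\eta,\nu):=\eta\psi^*+\nu\psi$. For $f(\cdot;y)=\psi(\cdot;y)^*$ with $\psi(\cdot;y)$ convex, the objective~\eqref{eq:J} is
\begin{equation}\label{eq:JI}
J(f,\eta)=\int I(\psi(\cdot;y);\eta,\cB_y\eta)\,\cH\eta(y)\,dy .
\end{equation}
The functional $I$ is convex on $C(\Omega)$. By Kantorovich duality, its infimum is the maximum of $\int x\cdot z$ over the couplings of $\eta$ and $\nu$. At a strongly convex $\psi$, Danskin's theorem and dominated convergence give
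\begin{equation}\label{eq:danskin}
\frac d{d\sigma}I(\psi+\sigma v;\eta,\nu)\Big|_{\sigma=0}=(\nu-T_\psi\#\eta)\,v,\qquad v\in C(\Omega).
\end{equation}

\subsection{The approximate mean-field process}
Let $\Psi\subset C(\Omega)$ be a class of potentials. Let $\cF$ consist of the measurable functions $f(\cdot;y)=\psi(\cdot;y)^*$ with $\psi(\cdot;y)\in\Psi$ for all $y$. The mean-field filter starts from $\pi_0^\cF=\pi_0$ and follows
\begin{equation}\label{eq:mf}
\pi_t^\cF=\nabla_xf_t(\cdot;Y_t)\#\cA\pi^\cF_{t-1},\qquad
f_t\in\cF,\quad J(f_t,\cA\pi^\cF_{t-1})\le\inf_{f\in\cF}J(f,\cA\pi^\cF_{t-1})+\delta ,
\end{equation}
where $f_t$ is chosen before $Y_t$ is seen. The filter of~\cite{otpf} has $\delta=0$. The tolerance $\delta$ accounts for inexact training and for any restriction on the dependence of $f_t$ on $y$.

\subsection{The finite particle system}
Draw $X_0^1,\dots,X_0^N$ independently from $\pi_0$. At time $t$, draw $Z_t^i\sim a(\cdot|X_{t-1}^i)$ independently and set
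\begin{equation}\label{eq:ips}
\eta_t^N=\frac1N\sum_i\delta_{Z_t^i},\qquad X_t^i=\nabla_xf_t(Z_t^i;Y_t),\qquad\pi_t^N=\frac1N\sum_i\delta_{X_t^i}.
\end{equation}
There is no resampling, and $f_t$ is trained on the particles that it moves. We consider two objectives.

\smallskip
\noindent\textbf{(a) Integrated observations.} The function $f_t$ minimizes $J(\cdot,\eta_t^N)$. This is the interacting particle system (C.II) of~\cite{otpf}.

\smallskip
\noindent\textbf{(b) One simulated observation per particle.} With independent $Y_t^i\sim h(\cdot|Z_t^i)$, the function $f_t$ minimizes
\begin{equation}\label{eq:sim}
\frac1{N^2}\sum_{i,i'}f(Z_t^{i'};Y_t^i)+\frac1N\sum_if^*(Z_t^i;Y_t^i).
\end{equation}
This version never evaluates the likelihood.

\section{Error Analysis}\label{sec:error}

We first treat general classes, for the mean-field filter and then for the particle system. We then turn to polynomial classes and the metric $d$.

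\subsection{The mean-field analysis}
Fix $\tau>0$. The \emph{core} of $\Psi$ is $\Psi^\circ:=\{\psi:\psi+\tau\cU\subset\Psi\}$, and its gap is
\[
\epsilon(\eta,y):=\inf_{\psi\in\Psi^\circ}I(\psi;\eta,\cB_y\eta)-\inf_{\psi\in C(\Omega)}I(\psi;\eta,\cB_y\eta).
\]

\begin{proposition}\label{prop:mf}
Consider the filter~\eqref{eq:mf} and let $p\in\{1,2\}$. Assume
\begin{enumerate}
\item The model satisfies Assumption~\ref{as:mix}.
\item $\Psi$ is a compact convex set of $\beta^{-1}$-strongly convex functions.
\item $\int\epsilon(\eta,y)^p\,\cH\eta(y)\,dy\le\epsilon_\cF^p$ for each of the priors $\eta=\cA\pi_t^\cF$.
\end{enumerate}
Then, with $C_0:=\kappa^2(1+2\kappa L/\lambda)$,
\begin{equation}\label{eq:mfbound}
\big(\E\|\pi_t^\cF-\pi_t\|_\cU^p\big)^{1/p}\le C_0\Big(\frac{\epsilon_\cF}\tau+\sqrt{2\beta\delta}\Big),\qquad\forall t.
\end{equation}
The forecast error $\|\cA\pi_t^\cF-\cA\pi_t\|_\infty$ obeys the same bound multiplied by $L$. If $p=2$, then also
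\begin{equation}\label{eq:mfd}
d(\pi_t^\cF,\pi_t)\le\kappa\sqrt{2\beta(\epsilon_\cF+\delta)}+C_0\Big(\frac{\epsilon_\cF}\tau+\sqrt{2\beta\delta}\Big),\qquad\forall t.
\end{equation}
\end{proposition}

\begin{remark}\label{rem:square}
For $p=1$, the third assumption is the representation assumption of~\cite[Prop.~2]{otpf}, imposed on the core. To compare the conclusions, take any compact class $\Psi_0$ of $\beta_0^{-1}$-strongly convex potentials with gap at most $\epsilon$ on priors of the form $\cA\mu$. Let
\[
\Psi=\overline{\rm conv}\,\Psi_0+\tau\cU,\qquad\tau=1/(2\beta_0).
\]
The second assumption holds with $\beta=2\beta_0$, and $\Psi^\circ\supset\Psi_0$. For $\delta=0$, the bound~\eqref{eq:mfbound} is $C_0\cdot2\beta_0\epsilon$, where~\eqref{eq:old} has $\sqrt{2\beta_0\epsilon}$. For Lipschitz test functions a square root remains in~\eqref{eq:mfd}, but it comes from the last update only and does not accumulate.
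\end{remark}

\begin{remark}
The proof allows $\Psi$ to depend on $t$, on $y$ and on the past. Convexity of the original class can therefore be avoided. One may train a strongly convex potential $\psi_t^0(z;y)$ by any method, for instance a neural network, and then solve the convex problem over $\psi_t^0(\cdot;Y_t)+\tau\cU$. The error~\eqref{eq:mfbound} of the corrected filter is linear in the gap of $\psi_t^0$.
\end{remark}

\begin{proof}
Let $\eta=\cA\pi^\cF_{j-1}$, and let $\delta_j(y)$ be the excess of $I(f_j^*(\cdot;y);\eta,\cB_y\eta)$ over its minimum on $\Psi$. By~\eqref{eq:JI}, $\int\delta_j\,\cH\eta\,dy\le\delta$. The two parts of Lemma~\ref{lem:key} below bound the local error:
\[
\|\xi_j\|_\cU\le\epsilon(\eta,Y_j)/\tau+\sqrt{2\beta\delta_j(Y_j)} .
\]
Given the past, $Y_j$ has density $\cH\cA\pi_{j-1}\le\kappa^2\cH\eta$. Hence $(\E\|\xi_j\|_\cU^p)^{1/p}\le\kappa^2(\epsilon_\cF/\tau+\sqrt{2\beta\delta})$. Lemma~\ref{lem:stab} and Minkowski's inequality give~\eqref{eq:mfbound}. The forecast bound follows from $|\cA\xi|\le L\|\xi\|_\cU$.

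For~\eqref{eq:mfd}, take $j=t$ and integrate~\eqref{eq:fenchel} against an optimal coupling of $\eta$ and $\cB_{Y_t}\eta$. For $g\in\cG$ this gives $|\xi_tg|^2\le2\beta(\epsilon(\eta,Y_t)+\delta_t(Y_t))$, whose expectation is at most $2\beta\kappa^2(\epsilon_\cF+\delta)$. The rest of the error is bounded by~\eqref{eq:stab} as before.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\Psi$ be as in Proposition~\ref{prop:mf} and let $\eta,\nu$ be arbitrary probability measures on $\Omega$. If $\tilde\psi$ minimizes $I=I(\cdot;\eta,\nu)$ over $\Psi$, then
\begin{align}
\tau\|T_{\tilde\psi}\#\eta-\nu\|_\cU&\le I(\psi^\circ)-I(\tilde\psi),&&\psi^\circ\in\Psi^\circ,\label{eq:key1}\\
\|T_\psi-T_{\tilde\psi}\|_{L^2(\eta)}^2&\le2\beta\big(I(\psi)-I(\tilde\psi)\big),&&\psi\in\Psi.\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mu=T_{\tilde\psi}\#\eta$. Put $z=T_{\tilde\psi}(x)$ in~\eqref{eq:fenchel}, so that $x\cdot z=\tilde\psi^*(x)+\tilde\psi(z)$, and integrate against $\eta$. The result is
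\begin{equation}\label{eq:subgrad}
I(\psi)-I(\tilde\psi)\ge(\nu-\mu)(\psi-\tilde\psi)+\frac1{2\beta}\|T_\psi-T_{\tilde\psi}\|_{L^2(\eta)}^2 .
\end{equation}
Since $\Psi$ is convex, minimality and~\eqref{eq:danskin} give $(\nu-\mu)(\psi-\tilde\psi)\ge0$ for all $\psi\in\Psi$. This proves~\eqref{eq:key2}, a constrained form of the stability inequality of~\cite{hutter}. The choice $\psi=\psi^\circ+\tau u$ with $u\in\cU$, followed by~\eqref{eq:subgrad} for $\psi^\circ$, gives
\[
\tau(\mu-\nu)u\le(\nu-\mu)(\psi^\circ-\tilde\psi)\le I(\psi^\circ)-I(\tilde\psi).
\]
As $\cU$ is symmetric, this is~\eqref{eq:key1}.
\end{proof}

\subsection{The interacting-particle-system analysis}
Let $M$ be the diameter of $\Psi$ and $\mathcal N(\alpha)$ its covering number at scale $\alpha$, both in the supremum norm. Define
\[
\fR_N:=\frac M{\sqrt N}+\inf_{0\le\alpha_0\le M}\Big\{\alpha_0+\frac1{\sqrt N}\int_{\alpha_0}^M\sqrt{\log\mathcal N(\alpha)}\,d\alpha\Big\}.
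\]
We use Dudley's chaining bound~\cite[Ch.~5]{wainwright}, combined with the bounded differences inequality, in the following form. Let $\eta^N$ be the empirical measure of $N$ independent points, not necessarily identically distributed. If a class of functions is the image of $\Psi$ under a map that is $1$-Lipschitz in the supremum norm, then
\begin{equation}\label{eq:dudley}
\Big(\E\sup_{\varphi,\varphi'}|(\eta^N-\E\eta^N)(\varphi-\varphi')|^2\Big)^{1/2}\le c\,\fR_N,
\end{equation}
where the supremum is over the class and $c$ is universal.

\begin{proposition}\label{prop:ips}
Consider the system~\eqref{eq:ips}, where $f_t$ minimizes objective (a) over $\cF$ up to a tolerance $\delta$. Assume
\begin{enumerate}
\item The assumptions of Proposition~\ref{prop:mf} hold, with the priors $\cA\pi_t^N$ in the third one.
\item The function $\chi(y):=\sup_xh(y|x)/\cH\rho(y)$ satisfies $\bar\chi^2:=\int\chi^2\,\cH\rho\,dy<\infty$.
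\end{enumerate}
Then, with $C$ depending only on $\kappa$, $L$ and $\bar\chi$,
\begin{equation}\label{eq:ipsbound}
\big(\E\|\pi_t^N-\pi_t\|_\cU^p\big)^{1/p}\le C\Big(\frac{\epsilon_\cF+\fR_N}\tau+\sqrt{\beta\delta}+\frac1{\sqrt N}\Big),\qquad\forall t.
\end{equation}
The forecast error $\|\cA\pi_t^N-\cA\pi_t\|_\infty$ obeys the same bound multiplied by $L$.
\end{proposition}

\begin{remark}
The sum $\epsilon_\cF+\fR_N$ is the bias-plus-variance decomposition of $\epsilon_{\cF,N}$ described in~\cite[Remark~3]{otpf}. It now appears without the square root. If $\log\mathcal N(\alpha)=O(\alpha^{-\gamma})$ for some $\gamma<2$, then $\fR_N=O(N^{-1/2})$. The second assumption holds, for example, for a bounded observation function with additive Gaussian noise.
\end{remark}

\begin{proof}
Condition on the observations and the particles up to time $j-1$, and on $Y_j=y$. The points $Z_j^i$ are then independent, and $\eta^N=\eta_j^N$ has mean $\eta=\cA\pi^N_{j-1}$. Let $\nu=\cB_y\eta$, $\nu^N=\cB_y\eta^N$, and
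\[
\Delta_1=\sup_{\psi,\phi\in\Psi}|(\eta^N-\eta)(\psi^*-\phi^*)|,\qquad
\Delta_2=\sup_{\psi,\phi\in\Psi}|(\nu^N-\nu)(\psi-\phi)| .
\]
Apply Lemma~\ref{lem:key} to the pair $(\eta^N,\nu^N)$, with $\psi^\circ$ the best element of the core for $(\eta,\nu)$. The right side of~\eqref{eq:key1} is at most $\epsilon(\eta,y)+\Delta_1+\Delta_2$. Also $\|\nu^N-\nu\|_\cU\le\Delta_2/\tau$, because $\tau\cU\subset\Psi-\Psi$. The local error $\xi_j=\pi_j^N-\nu$ therefore satisfies
\begin{equation}\label{eq:local}
\|\xi_j\|_\cU\le\frac{\epsilon(\eta,y)+\Delta_1+2\Delta_2}\tau+\min\Big\{2,\sqrt{2\beta\delta_j(y)}\Big\}.
\end{equation}
Here $\delta_j(y)$ is the excess of $I(f_j^*(\cdot;y);\eta^N,\nu^N)$ over its minimum on $\Psi$, so that $\int\delta_j\,\cH\eta^N dy\le\delta$.

Conjugation is $1$-Lipschitz in the supremum norm, so $\Delta_1$ has conditional $L^2$ norm at most $c\fR_N$. For $\Delta_2$, let $w=h(y|\cdot)/\cH\eta(y)$ and $\theta=\eta^Nw-1$. Then $w\le\kappa\chi(y)$, and $\theta$ has conditional $L^2$ norm at most $\kappa\chi(y)/\sqrt N$. The identity
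\[
(\nu^N-\nu)\varphi=(\eta^N-\eta)(w\varphi)-\theta\,\nu^N\varphi
\]
and~\eqref{eq:dudley} show that $\Delta_2$ has conditional $L^2$ norm at most $(c+1)\kappa\chi(y)\fR_N$. For the last term of~\eqref{eq:local}, note that $1+\theta=\cH\eta^N(y)/\cH\eta(y)$. Considering the cases $|\theta|\le1/2$ and $|\theta|>1/2$ gives
\[
\min\{4,2\beta\delta_j(y)\}\le4\beta\delta_j(y)\frac{\cH\eta^N(y)}{\cH\eta(y)}+16\theta^2 .
\]

Now average over $y$. Given the past, $Y_j$ is independent of the $Z_j^i$, and its density is bounded by both $\kappa^2\cH\eta$ and $\kappa\cH\rho$. Thus $(\E\|\xi_j\|_\cU^p)^{1/p}$ is bounded by an expression of the form on the right of~\eqref{eq:ipsbound}. The same holds for $\xi_0$, by~\eqref{eq:dudley} and $\tau\cU\subset\Psi-\Psi$. Lemma~\ref{lem:stab} completes the proof.
\end{proof}

\subsection{Rates in the bounded-Lipschitz metric}
We now remove the bias term and allow all Lipschitz test functions. The following assumption involves only the model. Section~\ref{sec:examples} verifies it for smooth models in every dimension.

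\begin{assumption}\label{as:smooth}
$\cY=[0,1]^m$ and $\kappa^{-1}\le h\le\kappa$. The functions $a(\cdot|x)$ and $h(y|\cdot)$ are $\kappa$-Lipschitz. There are an integer $s$ and a constant $\beta$ such that every prior $\eta=\cA\mu$ admits a potential $\bar\psi(z;y)$ with
\[
T_{\bar\psi(\cdot;y)}\#\eta=\cB_y\eta\quad\forall y,\qquad
\nabla_z^2\bar\psi\succeq\frac2\beta\,{\rm Id},\qquad
\|\bar\psi\|_{C^{s+1}(\Omega\times\cY)}\le\frac\beta2 .
\]
\end{assumption}

We use the polynomials $\psi$ of degree at most $k$ in each variable that satisfy
\begin{equation}\label{eq:class}
\nabla_z^2\psi\succeq\beta^{-1}{\rm Id},\qquad\|\psi\|_{C^2}\le\beta .
\end{equation}
For objective (a), these are polynomials in $z$. They form the class $\Psi$, a minimizer is selected for every $y$, and we set $m'=0$. For objective (b), they are polynomials in $(z,y)$, the function $f=\psi^*$ ranges over their conjugates in $z$, and we set $m'=m$.

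\begin{proposition}\label{prop:rate}
Consider the system~\eqref{eq:ips}, where $f_t$ is an exact minimizer over the class~\eqref{eq:class}. Assume
\begin{enumerate}
\item The model satisfies Assumptions~\ref{as:mix} and~\ref{as:smooth}, with $s\ge6(n+m')+3$.
\item The degree is $k=\lceil N^{1/(2s+m')}\rceil$.
\end{enumerate}
Then there are $C$ and $N_0$, depending only on $\Omega,m,s,\kappa,L,\beta$, such that for $N\ge N_0$,
\begin{equation}\label{eq:rate}
\sup_{t\ge0}d(\pi_t^N,\pi_t)\le
\begin{cases}
C\,N^{-1/2}&\text{for objective (a)},\\
C\,N^{-s/(2s+m)}&\text{for objective (b)}.
\end{cases}
\end{equation}
\end{proposition}

\begin{remark}
The potential has about $k^{n+m'}$ coefficients, but the variance term in the proof is $k^{m'}/N$. The $k^n$ degrees of freedom in the state variable enter only a remainder of higher order. In case (b) the exponent is the usual one for regression of a $C^s$ function of $m$ variables. The state dimension affects the constants and the required smoothness, and we have not optimized the latter.
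\end{remark}

\begin{proof}
The symbols $\lesssim$ and $O(\cdot)$ hide constants with the stated dependence, and $N$ is large. Gradients are in the state variable. Fix $g\in\cG$ and $t\ge1$, and condition on the observations and particles up to time $t-1$. Write $\eta=\cA\pi^N_{t-1}$, $\eta^N=\eta_t^N$ and $\nu_y=\cB_y\eta$. Let $\bar\psi$ be the potential from Assumption~\ref{as:smooth}, and put $\bar T=T_{\bar\psi}$ and $\Gamma=(\nabla^2\bar\psi)^{-1}$.

We treat the two objectives together, with the following notation.
\begin{itemize}
\item In case (a), also condition on $Y_t=y$. Let $\cY'=\{y\}$, $q=\delta_y$, $\hat P=\eta^N\otimes q$ and $\hat Q=\cB_y\eta^N\otimes q$.
\item In case (b), let $\cY'=\cY$, $q=\cH\eta$, $\hat P=\eta^N\otimes\frac1N\sum_i\delta_{Y_t^i}$ and $\hat Q=\frac1N\sum_i\delta_{(Z_t^i,Y_t^i)}$.
\end{itemize}
In both cases the trained potential $\hat\psi$ minimizes $\hat J(\psi):=\hat P\psi^*+\hat Q\psi$ subject to~\eqref{eq:class}. Let $P=\eta\otimes q$ and $Q=\nu_y(dz)q(dy)$. We write $\varphi\circ T_\psi$ for the function $(x,y)\mapsto\varphi(T_{\psi(\cdot;y)}(x);y)$, so that $P(\varphi\circ\bar T)=Q\varphi$.

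\smallskip
\noindent\emph{Step 1: sampling estimates.}
Each of the pairs $(\hat\mu,\mu)=(\eta^N,\eta)$, $(\hat P,P)$, $(\hat Q,Q)$ satisfies, for bounded $\varphi$ and $\ell\ge1$,
\begin{align}
\mathbb P\Big(|(\hat\mu-\mu)\varphi|>c\|\varphi\|_\infty\sqrt{\ell/N}\Big)&\le2e^{-\ell},\label{eq:tail}\\
\E|(\hat\mu-\mu)\varphi|^2&\lesssim\frac{\|\varphi\|_{L^2(\mu)}^2}N+\frac{\|\varphi\|_\infty^2}{N^2},\label{eq:var}
\end{align}
with $c\lesssim1$. For $\eta^N$, and for $\hat Q$ in case (b), these are Hoeffding's inequality and the variance formula for independent sums. For $\hat Q$ in case (a), use
\[
(\cB_y\eta^N-\nu_y)\varphi=\frac{(\eta^N-\eta)\big(h(y|\cdot)(\varphi-\nu_y\varphi)\big)}{\cH\eta^N(y)},\qquad\cH\eta^N(y)\ge\kappa^{-1}.
\]
For $\hat P$ in case (b), the bias and the diagonal terms are $O(\|\varphi\|_\infty/N)$, and~\eqref{eq:tail} follows from the bounded differences inequality. Two off-diagonal terms are independent unless they share an index. There are $O(N^3)$ pairs that do, and each term has second moment $\lesssim\|\varphi\|^2_{L^2(P)}$. This gives~\eqref{eq:var}.

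\smallskip
\noindent\emph{Step 2: polynomial estimates.}
Let $D=n+m'$, and let $V$ be the space of polynomials on $\Omega\times\cY'$ of degree at most $k$ in each of the $D$ variables. Write $V=V_0\oplus W$. Here $W$ consists of the polynomials in $y$ alone, and $V_0$ of the $v$ with $\int v(z;y)\rho(dz)=0$ for all $y$. Thus $\dim V\lesssim k^D$ and $\dim W\lesssim k^{m'}$. Define
\[
\langle u,v\rangle:=\int\nabla u\cdot\Gamma\nabla v\,dQ,\qquad
\|v\|:=\langle v,v\rangle^{1/2},\qquad
\mathbb B:=\{v\in V_0:\|v\|\le1\}.
\]
The seminorm $\|v\|$ is equivalent to the $L^2$ norm of $\nabla v$ under the uniform measure.

We need two facts about a convex body in $\R^D$. A polynomial $v$ of degree $O(k)$ has first derivatives bounded by $O(k^2)\|v\|_\infty$ (Markov's inequality~\cite{wilhelmsen}). A function with bounded $C^{s+1}$ norm has a polynomial approximation of degree $k$ whose error in $C^l$ is $O(k^{l-s-1})$ for $l=0,1,2$ simultaneously~\cite{bagby}.

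By the first fact, $|v|\ge\|v\|_\infty/2$ on a set of volume $\gtrsim k^{-2D}$, so $\|v\|_\infty\lesssim k^D\|v\|_{L^2}$. Applying this to $\nabla v$, we get
\begin{equation}\label{eq:inverse}
\|v\|_\infty\lesssim\|\nabla v\|_\infty\lesssim k^D,\qquad
\|\nabla^2v\|_\infty\lesssim k^{D+2},\qquad
\|v\|_{C^2}\lesssim k^{D+4},\qquad v\in\mathbb B .
\end{equation}
By the second fact, there is $\psi_0\in V$ with $\|\psi_0-\bar\psi\|_{C^1}\lesssim k^{-s}$ and $\|\psi_0-\bar\psi\|_{C^2}\lesssim k^{1-s}$. Set
\[
\omega=\sqrt{\frac{k^D\log N}N},\qquad\zeta=k^D\omega\log N,\qquad R=\frac{k^{6D+2}\log^3N}N .
\]
The conditions on $s$ and $k$ imply $k^{-s}\lesssim\omega$, $R=o(N^{-1/2})$ and $k^{D+4}\zeta\to0$. Hence every $\psi\in\psi_0+\zeta\mathbb B$ satisfies~\eqref{eq:class}, and
\begin{equation}\label{eq:ball}
\|\nabla(\psi-\bar\psi)\|_\infty\lesssim k^D\zeta,\qquad
\|\nabla^2(\psi-\bar\psi)\|_\infty\lesssim k^{D+2}\zeta .
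\end{equation}
Finally, let $\psi,\phi$ be differentiable and $\beta^{-1}$-strongly convex on $\Omega$. Adding the first-order conditions for their two maximizers gives
\begin{equation}\label{eq:Tlip}
\|T_\psi-T_\phi\|_\infty\le\beta\|\nabla(\psi-\phi)\|_\infty .
\end{equation}

\smallskip
\noindent\emph{Step 3: a uniform expansion.}
Define
\[
\Phi(\psi,\varphi):=\hat Q\varphi-\hat P(\varphi\circ T_\psi),\qquad
S(\varphi):=(\hat Q-Q)\varphi-(\hat P-P)(\varphi\circ\bar T).
\]
Let $(\varphi,\psi,y)$ range over $(\mathbb B\cup\{g\})\times(\psi_0+\zeta\mathbb B)\times\cY'$. This set has an $N^{-4}$-net, for $\|\cdot\|$ and the Euclidean distance, with $\exp(O(k^D\log N))$ points. By~\eqref{eq:inverse} and~\eqref{eq:Tlip}, passing to the nearest net point changes each integrand below by $O(N^{-2})$ in the supremum norm. Moreover $\|\varphi\circ T_\psi-\varphi\circ\bar T\|_\infty\lesssim k^{2D}\zeta$, and $k^{2D}\zeta\omega\le R$. A union bound in~\eqref{eq:tail} therefore gives an event $\mathcal E$ of probability at least $1-N^{-2}$ on which, uniformly in $(\varphi,\psi,y)$,
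\begin{gather*}
|S(\varphi)|\lesssim k^D\omega,\qquad
|(\hat P-P)(\varphi\circ T_\psi-\varphi\circ\bar T)|\lesssim R,\\
|(\eta^N-\eta)(g\circ T_\psi(\cdot;y)-g\circ\bar T(\cdot;y))|\lesssim R .
\end{gather*}
Apply Lemma~\ref{lem:lin} below for each $y$. By~\eqref{eq:inverse} and~\eqref{eq:ball}, its remainder is $\lesssim k^{3D+2}\zeta^2=R$. With $\Lambda_y(e):=\int\nabla g\cdot\Gamma(\cdot;y)\nabla e(\cdot;y)\,d\nu_y$, we obtain on $\mathcal E$
\begin{align}
\Phi(\psi,\varphi)&=\langle\varphi,\psi-\bar\psi\rangle+S(\varphi)+O(R),\label{eq:exp1}\\
\eta^N(g\circ T_\psi(\cdot;y))-\nu_yg&=(\eta^N-\eta)(g\circ\bar T(\cdot;y))-\Lambda_y(\psi-\bar\psi)+O(R).\label{eq:exp2}
\end{align}

\smallskip
\noindent\emph{Step 4: the constraints are inactive.}
The function $\hat J$ is convex on $V$. It is unchanged by adding an element of $W$, since $\hat P$ and $\hat Q$ have the same $y$-marginal. As in~\eqref{eq:danskin}, its derivative at $\psi\in\psi_0+\zeta\mathbb B$ in the direction $v$ is $\Phi(\psi,v)$. For $v\in V_0$ with $\|v\|=1$, equation~\eqref{eq:exp1} gives on $\mathcal E$
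\[
\Phi(\psi_0+\zeta v,v)\ge\zeta-O(k^{-s}+k^D\omega+R)>0 .
\]
So $\hat J$ attains its minimum over $V$, and modulo $W$ all minimizers lie in $\psi_0+\zeta\mathbb B$. This ball is feasible, so $\hat\psi$ is one of these minimizers. Subtracting an element of $W$ does not change the map. We may thus assume, on $\mathcal E$, that
\begin{equation}\label{eq:foc}
\hat\psi\in\psi_0+\zeta\mathbb B,\qquad\Phi(\hat\psi,v)=0\quad\forall v\in V .
\end{equation}

\smallskip
\noindent\emph{Step 5: the local error.}
Let $v_S,v_y\in V_0$ represent $S$ and $\Lambda_y$, that is, $\langle v_S,v\rangle=S(v)$ and $\langle v_y,v\rangle=\Lambda_y(v)$ for all $v\in V_0$. Then $\Lambda_y(v_S)=S(v_y)$. Equations~\eqref{eq:exp1} and~\eqref{eq:foc} give $|\langle v,\hat\psi-\psi_0+v_S\rangle|\lesssim k^{-s}+R$ for all $v\in\mathbb B$. Hence $e:=\hat\psi-\bar\psi+v_S$ satisfies $\|e\|\lesssim k^{-s}+R$ on $\mathcal E$. It follows that
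\[
-\Lambda_y(\hat\psi-\bar\psi)=S(v_y)-\Lambda_y(e),\qquad
\int\Lambda_y(e)^2\,q(dy)\lesssim\|e\|^2\lesssim k^{-2s}+R^2 .
\]
The function $v_y$ does not depend on the sample at time $t$. By~\eqref{eq:var}, \eqref{eq:inverse} and the Poincar\'e inequality on $\Omega$, we have $\E S(v_y)^2\lesssim\|v_y\|^2/N$.

To bound $\|v_y\|$, let $\{\phi_l\}$ be an orthonormal basis of $W$ in $L^2(q)$, and expand $v\in\mathbb B$ as $\sum_lv_l(z)\phi_l(y)$. By the Cauchy--Schwarz inequality,
\[
\Lambda_y(v)^2\lesssim\|\nabla v(\cdot;y)\|_{L^2(\rho)}^2
\le\sum_l\phi_l(y)^2\sum_l\|\nabla v_l\|_{L^2(\rho)}^2\lesssim\sum_l\phi_l(y)^2 .
\]
Taking the supremum over $v$ and integrating gives $\int\|v_y\|^2q(dy)\lesssim\dim W\lesssim k^{m'}$.

Insert these bounds in~\eqref{eq:exp2}. Its first term has second moment at most $1/N$, and outside $\mathcal E$ the error is at most $2$. Therefore
\begin{equation}\label{eq:onestep}
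\int\E\big|\eta^N(g\circ T_{\hat\psi}(\cdot;y))-\nu_yg\big|^2q(dy)\lesssim\frac{k^{m'}}N+k^{-2s}\lesssim N^{-2s/(2s+m')}.
\end{equation}

\smallskip
\noindent\emph{Step 6: propagation in time.}
In case (b), given the past, $Y_t$ is independent of the simulated sample and has density at most $\kappa^2q$. In case (a), \eqref{eq:onestep} holds for each value of $Y_t$. In both cases the local errors of $\pi_t^N$ satisfy $(\E|\xi_tg|^2)^{1/2}\lesssim N^{-s/(2s+m')}$ for all $g\in\cG$ and $t\ge1$. This is also true for $t=0$. Since $a(x'|\cdot)\in L\cG$, Minkowski's inequality gives the same bound for $\int|\cA\xi_j|\,d\rho$. The first inequality in~\eqref{eq:stab}, with $\gamma_{j,t}\le\kappa^4\rho$, yields~\eqref{eq:rate}.
\end{proof}

\begin{lemma}\label{lem:lin}
In the setting above, fix $y$ and omit it from the notation. Let $\psi=\bar\psi+e\in C^2(\Omega)$ be $\beta^{-1}$-strongly convex, and put $b_1=\|\nabla e\|_\infty$ and $b_2=b_1+\|\nabla^2e\|_\infty$. If $b_2$ is below a small constant, then every Lipschitz $\varphi$ satisfies
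\[
\Big|\eta(\varphi\circ T_\psi)-\nu\varphi+\int\nabla\varphi\cdot\Gamma\nabla e\,d\nu\Big|\lesssim{\rm Lip}(\varphi)\,b_1b_2 .
\]
\end{lemma}

\begin{proof}
By extension and mollification, we may take $\varphi$ smooth and $1$-Lipschitz. Since $\nu(\partial\Omega)=0$, we have $x=\nabla\bar\psi(\bar Tx)$ for $\eta$-almost every $x$. So $\eta=\nabla\bar\psi\#\nu$, and $\eta(\varphi\circ T_\psi)=\int\varphi(z')\,\nu(dz)$ with $z':=T_\psi(\nabla\bar\psi(z))$. By~\eqref{eq:Tlip}, $|z'-z|\le\beta b_1$.

Let $\Omega_1$ be the set of points of $\Omega$ at distance more than $\beta b_1$ from $\partial\Omega$. Its complement in $\Omega$ has volume $O(b_1)$. For $z\in\Omega_1$ the point $z'$ is interior, so $\nabla\bar\psi(z')+\nabla e(z')=\nabla\bar\psi(z)$. Taylor's formula gives $z'=z+\vartheta(z)+O(b_1b_2)$, where $\vartheta:=-\Gamma\nabla e$. Note that $|\vartheta|\le\beta b_1/2$ and ${\rm Lip}(\vartheta)\lesssim b_2$. With $F_\sigma={\rm id}+\sigma\vartheta$, we get
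\[
\eta(\varphi\circ T_\psi)-\nu\varphi=\int_0^1\!\!\int_{\Omega_1}\nabla\varphi(F_\sigma z)\cdot\vartheta(z)\,\nu(z)\,\rho(dz)\,d\sigma+O(b_1b_2).
\]
For small $b_2$, the map $F_\sigma:\Omega_1\to\Omega$ is injective with Jacobian $1+O(b_2)$. Its image therefore misses a volume $O(b_2)$ of $\Omega$. The density $\nu$ is bounded and Lipschitz, so the field $\vartheta\nu$ is bounded by $O(b_1)$ and has Lipschitz constant $O(b_2)$. After the change of variables $z\mapsto F_\sigma z$, the inner integral is thus $\int_\Omega\nabla\varphi\cdot\vartheta\,d\nu+O(b_1b_2)$.
\end{proof}

\subsection{The central limit theorem}
Write $\cA^*u(x):=\int u(x')a(x'|x)\rho(dx')$.

\begin{proposition}\label{prop:clt}
In case (a) of Proposition~\ref{prop:rate}, fix the observations $y_1,y_2,\dots$. For every $t$ and every Lipschitz $g$, the error $\sqrt N(\pi_t^N-\pi_t)g$ converges in law to a centered Gaussian with variance $\sigma_t^2(g)$. Here $\sigma_0^2(g)={\rm Var}_{\pi_0}(g)$ and
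\begin{equation}\label{eq:clt}
\sigma_t^2(g)=\sigma_{t-1}^2(\cA^*u)+\pi_{t-1}\big(\cA^*(u^2)-(\cA^*u)^2\big),\qquad
u:=\frac{h(y_t|\cdot)(g-\pi_tg)}{\cH\cA\pi_{t-1}(y_t)} .
\end{equation}
\end{proposition}

\begin{remark}
Since $a\ge\kappa^{-1}$, the variance is positive for $t\ge1$ and nonconstant $g$. By Fatou's lemma, the rate $N^{-1/2}$ in~\eqref{eq:rate} is exact. The equally weighted particles of the SIR filter with multinomial resampling satisfy the same recursion with the additional term ${\rm Var}_{\pi_t}(g)$~\cite{chopin}. The OTPF thus has strictly smaller asymptotic variance: it keeps the importance sampling contribution and loses the resampling contribution.
\end{remark}

\begin{proof}
We may assume $g\in\cG$. We first show that
\begin{equation}\label{eq:equiv}
\pi_t^Ng-(\cB_{y_t}\eta_t^N)g=o_{\mathbb P}(N^{-1/2}).
\end{equation}
Use the notation of the proof of Proposition~\ref{prop:rate}. In case (a), $\Lambda_y=\langle g,\cdot\rangle$, so $v_y$ is the orthogonal projection of $g$ on $V_0$ and $\|v_y\|\lesssim1$. Polynomials are dense in $H^1(\Omega)$. Hence $g^\perp:=g-v_y$ satisfies $\|g^\perp\|\to0$, uniformly in the prior $\eta$. The left side of~\eqref{eq:equiv} is $-\Phi(\hat\psi,g)$. On $\mathcal E$, equations~\eqref{eq:foc} and~\eqref{eq:exp1} and orthogonality give
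\[
\Phi(\hat\psi,g)=\Phi(\hat\psi,g^\perp)=\langle g^\perp,\psi_0-\bar\psi\rangle+S(g^\perp)+O(R).
\]
The first term is $O(\|g^\perp\|k^{-s})=o(N^{-1/2})$. Since $S$ vanishes on constants, \eqref{eq:var} and the Poincar\'e inequality give $\E S(g^\perp)^2\lesssim\|g^\perp\|^2/N+k^{2D}/N^2=o(1/N)$. This proves~\eqref{eq:equiv}.

The rest is the usual induction on $t$, as in~\cite{chopin}. The case $t=0$ is the classical central limit theorem. For $t\ge1$, since $(\cA\pi_{t-1})u=0$,
\[
(\cB_{y_t}\eta_t^N-\pi_t)g=\frac{\cH\cA\pi_{t-1}(y_t)}{\cH\eta_t^N(y_t)}
\Big[(\eta_t^N-\cA\pi_{t-1}^N)u+(\pi_{t-1}^N-\pi_{t-1})\cA^*u\Big].
\]
The operator $\cA^*$ maps bounded functions to Lipschitz functions. By~\eqref{eq:var} and the induction hypothesis, the prefactor tends to one in probability. Given the past, the first term in the bracket is an average of independent, centered and bounded variables. Its conditional variance times $N$ is $\pi_{t-1}^N(\cA^*(u^2)-(\cA^*u)^2)$, which converges in probability to the second term of~\eqref{eq:clt}. After scaling by $\sqrt N$, its conditional characteristic function therefore converges in probability to the corresponding Gaussian one. The second term in the bracket is determined by the past and is covered by the induction hypothesis. The two limits are thus independent, and their variances add.
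\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Smooth models}
The next lemma shows that Propositions~\ref{prop:rate} and~\ref{prop:clt} apply under conditions on $\Omega$, $a$ and $h$ alone.

\begin{lemma}\label{lem:reg}
Let $\Omega$ be uniformly convex with $C^\infty$ boundary, and let $\cY=[0,1]^m$. Let $a$ and $h$ be positive and $C^\infty$ up to the boundary. Then Assumption~\ref{as:mix} holds with $\cU$ a small ball of $C^r(\Omega)$, and Assumption~\ref{as:smooth} holds for every $s$ with a suitable $\beta$.
\end{lemma}

\begin{proof}
Only the bounds on $\bar\psi$ need proof. We use the theorem of Caffarelli and Urbas~\cite[Thm.~12.50]{villani}: for positive $C^\infty$ densities $\eta,\nu$ on such a domain, the convex potential with $\nabla\bar\psi\#\nu=\eta$ is $C^\infty$ up to the boundary. Uniformity follows from a standard implicit function argument, as in~\cite{delanoe}.

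Extend $a$ and $h$ smoothly, and let $b$ be a smooth defining function of $\Omega$. Normalize potentials by $\rho\psi=0$. For $\eta=\cA\mu$ and $\nu=\cB_y\eta$, the pair $(\psi,c)=(\bar\psi,1)$ solves
\[
\eta(\nabla\psi)\det\nabla^2\psi-c\,\cB_y\eta=0\ \text{ in }\Omega,\qquad b(\nabla\psi)=0\ \text{ on }\partial\Omega .
\]
In particular $\nabla^2\bar\psi\succ0$. Conversely, for any solution with positive definite Hessian, $\nabla\psi$ is a diffeomorphism of $\Omega$. Then $c=1$, and $\psi=\bar\psi$ by uniqueness of the Brenier map.

The two left sides define a $C^{s+1}$ function of $(\psi,c,\eta,y)\in C^{s+3,1/2}\times\R\times C^{2s+6}\times\R^m$ near the solution, with values in $C^{s+1,1/2}(\Omega)\times C^{s+2,1/2}(\partial\Omega)$. Its derivative in $(\psi,c)$ is
\[
(v,\dot c)\mapsto\big({\rm div}(\nu\Gamma\nabla v)-\dot c\,\nu,\ \nabla b(\nabla\bar\psi)\cdot\nabla v\big).
\]
Since $b\circ\nabla\bar\psi$ is also a defining function, the vector $\nabla^2\bar\psi\,\nabla b(\nabla\bar\psi)$ is normal to $\partial\Omega$. The boundary operator is therefore a nonvanishing multiple of the conormal derivative. By Schauder theory for the conormal problem~\cite[Ch.~6]{gt}, the derivative is an isomorphism, with $\dot c$ fixed by the compatibility condition.

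The implicit function theorem now shows that $(\eta,y)\mapsto\bar\psi(\cdot;y)\in C^{s+3,1/2}$ is locally of class $C^{s+1}$. The set of all $\cA\mu$ is compact in $C^{2s+6}$, being a continuous image of the weakly compact set of probability measures on $\Omega$. This gives a uniform bound on $\|\bar\psi\|_{C^{s+1}(\Omega\times\cY)}$ and a uniform positive lower bound on $\nabla^2\bar\psi$.
\end{proof}

\subsection{H\"older classes}
Proposition~\ref{prop:ips} needs much less smoothness. Let $r>\max\{2,n/2\}$ be a non-integer, let $\cU$ be a ball of $C^r(\Omega)$ of small radius, and let the model satisfy Assumption~\ref{as:mix} and $\bar\chi<\infty$. For $\beta\ge2$, take
\[
\Psi=\{\psi:\|\psi\|_{C^r}\le\beta,\ \nabla^2\psi\succeq\beta^{-1}{\rm Id}\},\qquad\tau=1/\beta .
\]
Suppose that the exact potentials for the pairs $(\cA\mu,\cB_y\cA\mu)$ have $C^r$ norm at most $\beta/2$ and Hessian at least $2\beta^{-1}{\rm Id}$. They then lie in the core, so $\epsilon_\cF=0$. Also $\log\mathcal N(\alpha)=O(\alpha^{-n/r})$ with $n/r<2$. For exact minimization, \eqref{eq:ipsbound} gives
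\[
\sup_t\big(\E\|\pi_t^N-\pi_t\|_\cU^2\big)^{1/2}=O(N^{-1/2}).
\]
For comparison, \eqref{eq:old} gives $N^{-1/4}$. The maps here are of class $C^{r-1}$, and for $n\ge3$ the minimax $L^2$ rate for such maps is $N^{-(r-1)/(2r-4+n)}$ up to logarithms~\cite{hutter}. For $n=10$ and $r=5.5$, that rate is about $N^{-0.26}$.

\section{Discussion}
The dynamics see the error of an update only through smooth test functions, and the optimality condition of the variational problem controls exactly those. This turns the square root of the gap into the gap itself, and it gives the interacting OTPF the Monte Carlo rate uniformly in time.

The improvement uses more structure than~\cite{otpf} assumes: a mixing kernel that is smooth in its starting point, and accurate minimization over a suitable class. Training error still enters through $\sqrt\delta$. The constants depend on the dimension, and the likelihood factor in~\eqref{eq:clt} shows that a rich class inherits the variance of importance sampling. It remains open how far the smoothness threshold in Proposition~\ref{prop:rate} can be lowered, whether the bounds extend to unbounded state spaces, and which structured classes reduce the variance~\eqref{eq:clt} in high dimension.

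\begin{thebibliography}{99}\small
\bibitem{otpf} M.~Al-Jarrah, B.~Hosseini, and A.~Taghvaei. Optimal transport particle filters. arXiv:2304.00392, 2023.
\bibitem{triangular} M.~Al-Jarrah, B.~Hosseini, N.~Jin, M.~Martino, and A.~Taghvaei. Error analysis of triangular optimal transport maps for filtering. arXiv:2510.19283, 2025.
\bibitem{brenier} M.~Al-Jarrah, N.~Jin, B.~Hosseini, and A.~Taghvaei. Nonlinear filtering with Brenier optimal transport maps. arXiv:2310.13886, 2023.
\bibitem{bagby} T.~Bagby, L.~Bos, and N.~Levenberg. Multivariate simultaneous approximation. \emph{Constr. Approx.}, 18, 2002.
\bibitem{cappe} O.~Capp\'e, E.~Moulines, and T.~Ryd\'en. \emph{Inference in Hidden Markov Models}. Springer, 2005.
\bibitem{chopin} N.~Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.}, 32, 2004.
\bibitem{delanoe} P.~Delano\"e. Classical solvability in dimension two of the second boundary-value problem associated with the Monge--Amp\`ere operator. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 8, 1991.
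\bibitem{dmg} P.~Del Moral and A.~Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 2001.
\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{hutter} J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49, 2021.
\bibitem{jorgensen} F.~J.~N. Jorgensen, R.~Baptista, F.~Hoffmann, and Y.~Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346, 2026.
\bibitem{liu} S.~Liu, O.~Bousquet, and K.~Chaudhuri. Approximation and convergence properties of generative adversarial learning. In \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{manole} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Central limit theorems for smooth optimal transport maps. arXiv:2312.12407, 2023.
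\bibitem{nickl} R.~Nickl. Donsker-type theorems for nonparametric maximum likelihood estimators. \emph{Probab. Theory Related Fields}, 138, 2007.
\bibitem{reich} S.~Reich. A nonparametric ensemble transform method for Bayesian inference. \emph{SIAM J. Sci. Comput.}, 35, 2013.
\bibitem{shen} X.~Shen. On methods of sieves and penalization. \emph{Ann. Statist.}, 25, 1997.
\bibitem{spantini} A.~Spantini, R.~Baptista, and Y.~Marzouk. Coupling techniques for nonlinear ensemble filtering. \emph{SIAM Review}, 64, 2022.
\bibitem{bayes} A.~Taghvaei and B.~Hosseini. An optimal transport formulation of Bayes' law for nonlinear filtering algorithms. In \emph{IEEE Conference on Decision and Control}, 2022.
\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem{wilhelmsen} D.~R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory}, 11, 1974.
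\bibitem{yang} T.~Yang, P.~G. Mehta, and S.~P. Meyn. Feedback particle filter. \emph{IEEE Trans. Automat. Control}, 58, 2013.
\end{thebibliography}

\end{document}
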